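# Intertwiners that Finite Filters Cannot Approximate

Claude

*Autonomous unpublished manuscript*

### Convoluters that are not pseudomeasures, for $p$ far from 2

**Abstract.** The linear layers of a group equivariant network are intertwiners between induced representations. On a discrete group $G$, every bounded intertwiner of the regular representation $\ell^p(G)$ is a cross-correlation with a kernel. This kernel may have infinite support, whereas a network uses finite filters. Whether finite filters can always approximate the intertwiner is a question that goes back to Herz: is every convoluter a pseudomeasure? The answer is known to be positive for $p=2$ and for groups with the approximation property.

We show that in general it is negative. For every $1<p<\infty$ that is sufficiently large or sufficiently close to 1, we construct a two-generator discrete group $G$ with $CV_p(G)\neq PM_p(G)$. On this group, for every $\varepsilon>0$, there are an intertwiner of norm 1 and a distribution of unit-norm inputs on which every finite filter has mean error at least $1-\varepsilon$. In contrast, on any countable group, a network with finite filters and two hidden ReLU channels can make this error arbitrarily small.

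## 1 Introduction

A group equivariant convolutional network (G-CNN) is built from linear maps that commute with a symmetry group [5]. The theory of these networks rests on a completeness statement: every equivariant linear map is a cross-correlation with an equivariant kernel. Kondor and Trivedi [17] derived it for scalar fields, and Cohen, Geiger and Weiler [4] for general induced representations. Later work has supplied analytic hypotheses [2], approximation theorems in the uniform norm [18], and non-linear versions [21].

There is a gap between this statement and the layers that one can build. It is already visible for the simplest induced representation, the regular representation of a countable group $G$ on $\ell^p(G)$, with $1<p<\infty$. A bounded operator that commutes with left translations has the form
$$[\kappa\star f](x)=\sum_{g\in G}\kappa(g)f(xg),$$
but $\kappa$ need not be finitely supported, or even summable. We call a finitely supported kernel a *finite filter*. For the parameterization by filters to be complete, finite filters should approximate every intertwiner.

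In harmonic analysis the bounded intertwiners are called *convoluters*, and form the algebra $CV_p(G)$. The weak\* closure of the finite filters is the algebra $PM_p(G)$ of *pseudomeasures*. For $p=2$ the two algebras coincide, by the commutation theorem for the regular representation. For other $p$, equality was proved by Figà-Talamanca [12] for abelian groups and by Herz [16] for amenable groups. Cowling [7] and Daws and Spronk [8] extended it to all groups with the approximation property of Haagerup and Kraus [15]. The general question dates from Herz's work and is discussed in [8, 10]. Some groups, such as $\mathrm{SL}_3(\mathbb Z)$, lack the approximation property [19], but to our knowledge no counterexample was known for any $p$. In this paper we construct one.

### 1.1 Outline and Summary of Results

Throughout, $q=p/(p-1)$.

**Theorem 1.1.** *There is an absolute constant $p_0$ with the following property. For every $1<p<\infty$ with $\max(p,q)\ge p_0$, there is a discrete group $G$ with two generators such that:*

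1. *$CV_p(G)\ne PM_p(G)$.*
2. *For every $\varepsilon>0$ there are $T\in CV_p(G)$ with $\|T\|=1$, and a probability distribution on finitely supported $f$ with $\|f\|_p=1$, such that*
$$\boxed{\ \mathbb E\,\|Tf-\beta\star f\|_p\ge1-\varepsilon\quad\text{for every finite filter }\beta.\ }$$

The zero filter has error at most 1, so no finite filter does appreciably better than zero, whatever its size and weights. The group depends on $p$. The constant $p_0$ is large and we do not compute it. We do not settle the remaining exponents $p\neq2$.

The group is a limit of hyperbolic groups $G_n$, each a quotient of the previous one. On $G_n$ we construct a finite filter $\kappa_n$ of operator norm at most 2, and a test function $\varphi_n$. The test functions move off to infinity, so in the limit they detect no finite filter. However, the total cost of moving them is small, so they still detect $\lim\kappa_n$.

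Each quotient contains a cyclic subgroup $Q$ of order about $m^{p-1/2}$, where $m$ is a large parameter. The proof uses three features of this order:

- Because $|Q|\ll m^p$, the test function can be moved cheaply.
- Because $|Q|\gg m^{p-1}$, the kernel can be kept bounded.
- Because $|Q|$ is a high power of $m$, the new relations satisfy a small cancellation condition. This is why we need $p$ to be large.

Several ingredients come from earlier work. A telescoping series of test functionals is the idea behind Enflo's counterexample to the approximation problem [11], and a related chain appears in [19]. Relations read off randomly labelled graphs were introduced by Gromov [14]. The averaging in Section 4.4 follows Tu [23] and Ozawa [22]. Section 2.4 adapts the method of Bilu and Linial [3] to cyclic covers, whose expansion was studied in [1].

Section 2 collects the background. Section 3 defines the data carried by the induction, and Section 4 proves the inductive step. Section 5 passes to the limit, and Section 6 shows that a non-linearity removes the obstruction.

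## 2 Mathematical Background

### 2.1 Kernels and test functions

All kernels that we construct are real. A real matrix has the same norm on real and on complex $\ell^p$, so Theorem 1.1 holds over either field.

For finitely supported $h,f$ on $G$, put $[h,f](g)=\sum_xh(x)f(xg)$. Then $\langle h,\kappa\star f\rangle=\langle\kappa,[h,f]\rangle$. The *cost* of a finitely supported function $u$ is
$$\|u\|_*=\inf\Big\{\sum_j\|h_j\|_q\|f_j\|_p\ :\ u=\sum_j[h_j,f_j]\Big\},$$
where the sums and supports are finite. Since $u=[\delta_e,u]$, we have $\|u\|_*\le\|u\|_p$.

The bounded operators on $\ell^p$ form the dual of the projective tensor product $\ell^q\hat\otimes\ell^p$. The weak\* continuous functionals are thus the maps $T\mapsto\sum_j\langle h_j,Tf_j\rangle$ with $\sum_j\|h_j\|_q\|f_j\|_p<\infty$.

Given a quotient of $G$, we write $\bar u$ for the function obtained by summing $u$ over the fibers. The formula for $\kappa\star f$ also makes sense on any coset space $N\backslash G$.

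We often use the Schur test. If the absolute row sums of a matrix are at most $r$ and its absolute column sums are at most $c$, then its norm on $\ell^p$ is at most $r^{1/q}c^{1/p}$. A matrix that is invariant under a free action of $N$ descends to the quotient by $N$, with no larger row and column sums.

### 2.2 Hyperbolic spaces

The Gromov product is $(x|x')_y=\frac12(d(x,y)+d(x',y)-d(x,x'))$. We call a geodesic space $\delta$-hyperbolic if
$$(x|x'')_y\ge\min\{(x|x')_y,(x'|x'')_y\}-\delta \tag{1}$$
for all points, and if geodesics from $y$ to $x$ and to $x'$ stay within $\delta$ of each other up to time $(x|x')_y$. We use two standard facts [13].

**(H1)** Consider a broken geodesic whose segments have length $\varrho\gg\delta$, with Gromov product at most $3\delta$ at each break point. It lies within Hausdorff distance $O(\delta)$ of a geodesic with the same ends. Any three of its vertices have product $O(\delta)$ at the middle one. Vertices $k$ steps apart are at distance at least $k(\varrho-O(\delta))$.

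**(H2)** Let $S$ be $O(\delta)$-quasiconvex. Shortest geodesics to $S$ from two points at distance $O(\delta)$ stay within $O(\delta)$ of each other. Also, $(s|s')_y\ge d(y,S)-O(\delta)$ for $s,s'\in S$.

### 2.3 Small cancellation quotients

Let $G$ act properly and cocompactly by isometries on a proper geodesic $\delta_X$-hyperbolic space $X$. Let $Y\subset X$ be closed and strongly quasiconvex in the sense of [6]. All we need about this notion is that a large enough neighbourhood of a quasiconvex set has the property. The radius depends only on $\delta_X$ and the quasiconvexity constant. Suppose that the stabilizer $M$ of $Y$ acts cocompactly on $Y$, and let $N$ be a normal subgroup of finite index in $M$.

The *cone-off* $\dot X$ is obtained by attaching a hyperbolic cone of radius $\varrho$ to every translate of $Y$. The tips of the cones are called *apexes*. We write $(x,t)$ for the point at distance $t$ from an apex on the radius ending at $x$. The following properties are in [6, Sections 4 and 5].

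**(C1)** The open cones are the open balls of radius $\varrho$ about the apexes, and their radii are geodesics. Apexes are at distance at least $\varrho$ from $X$ and at least $2\varrho$ from each other. If $t\le\varrho/3$ and two points $(x,t),(x',t)$ of a cone are at distance less than $2t$, then $d_X(x,x')<\pi\sinh\varrho$.

**(C2)** The inclusion $X\to\dot X$ is 1-Lipschitz. Points of $X$ at distance $t<2\varrho$ in $\dot X$ are at distance at most $\pi\sinh(t/2)$ in $X$.

Let $\langle\!\langle N\rangle\!\rangle$ be the normal closure of $N$ in $G$. Put $G'=G/\langle\!\langle N\rangle\!\rangle$ and $X'=\langle\!\langle N\rangle\!\rangle\backslash\dot X$.

**Theorem 2.1** (Delzant and Gromov [9]; Coulon [6, Sections 3 and 6]). *There are absolute constants $\delta_0,\Delta_0,\varrho_0>0$ and $\delta\ge1$ with the following property. Suppose that $\varrho\ge\varrho_0$ and $\delta_X\le\delta_0$. Suppose that the $5\delta_X$-neighbourhoods of distinct translates of $Y$ meet in sets of diameter at most $\Delta_0$, and that every non-trivial element of $N$ moves every point of $X$ by at least $10\pi\sinh\varrho$. Then:*

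1. *$X'$ is proper, geodesic and $\delta$-hyperbolic, and $G'$ acts on it properly and cocompactly.*
2. *$M\cap\langle\!\langle N\rangle\!\rangle=N$, and the apex over $Y$ has stabilizer $M/N$ in $G'$.*
3. *For $x\in X$, the ball of radius $\varrho/20$ about $x$ in $\dot X$ maps isometrically onto the corresponding ball in $X'$. Non-trivial elements of $\langle\!\langle N\rangle\!\rangle$ move $x$ by at least $\varrho/5$ in $\dot X$.*

We now fix constants, in the following order. First, $\ell$ is a sufficiently large absolute constant. Then
$$\varrho=\max(\varrho_0,1000\ell),\qquad \Lambda=\max\Big(20,\frac{2\pi\sinh\varrho}{\Delta_0},\frac{250\pi\sinh\varrho}{\varrho}\Big),\qquad p_0=2000\varrho\Lambda^2 .$$
The notation $O(1)$ always stands for an absolute bound that does not depend on $\ell$ or $\varrho$. In the construction we assume $p\ge p_0$.

### 2.4 Matrices with random phases

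We use the following result [3, Lemma 3.3]. Let a real symmetric matrix $B$ have zero diagonal and absolute row sums at most $d$. If $\alpha\le d$ and $|u^TBv|\le\alpha\|u\|_2\|v\|_2$ for all disjointly supported 0/1 vectors $u,v$, then $\|B\|_{2\to2}=O(\alpha(1+\log(d/\alpha)))$.

**Lemma 2.2.** *Fix $d\ge2$, $s\ge1$ and $L>0$, and let $n\to\infty$. Let $\Theta$ be a graph of girth at least $(\log n)/L$. Let $W$ be a matrix with at most $Ln$ rows and columns, with entries in $[-1,1]$, and with at most $d$ non-zero entries in each row and column.*

*Suppose that each row and column is assigned to a vertex of $\Theta$, so that every non-zero entry joins the two ends of an edge. Write $W=\sum_eW_e$ accordingly, and suppose that each $W_e$ has at most $s$ non-zero entries. Let $t_e$ be independent uniform elements of an abelian group of order at most $n^L$. Then, with probability tending to 1, every non-trivial character $\chi$ satisfies*
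$$\Big\|\sum_e\chi(t_e)W_e\Big\|_{2\to2}=O(\sqrt{sd}\,\log^2d).$$

*Proof.* We treat real and imaginary parts separately. Let $Z$ be the sum of the entries in a set $I$ of rows and a set $J$ of columns. By the quoted result, applied to the symmetrization of the matrix, it suffices to prove $|Z|\le\alpha\sqrt{|I||J|}$, with $\alpha$ a large absolute multiple of $\sqrt{sd\log d}$. (If $\alpha>d$, the Schur test already gives the claim.) By Cauchy–Schwarz we may assume that $I\cup J$ is connected in the graph of non-zero entries. Put $k=|I|+|J|$ and $\mu=\min(|I|,|J|)$, so that $k\mu\le2|I||J|$.

Suppose that $k\le\log^2n$. Any $k$ vertices of $\Theta$ span at most $2k$ edges, since otherwise a subgraph of minimum degree 3 would give a cycle of length $O(\log k)$. Hence $|Z|\le\min(2sk,d\mu)\le2\sqrt{sd|I||J|}$.

For larger $k$, note that $Z$ is a sum of independent centred terms, one for each edge, and that the squares of their bounds add up to at most $sd\mu$. By Hoeffding's inequality, the estimate fails with probability at most $2\exp(-\alpha^2k/4sd)\le2(3d)^{-2k}$. There are at most $2Ln(3d)^k$ connected sets of size $k$, and at most $n^L$ characters. The union bound over $k>\log^2n$ tends to zero. ∎

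## 3 Families of Quotients

### 3.1 Definition

Let $G$ act on $X$ as in Section 2.3. We fix a base point $o$, and identify $g\in G$ with $go$ when measuring distances. Let $\kappa$ be a finite filter on $G$.

**Definition 3.1.** A *family* over $(G,X,\kappa)$ assigns the following data to each $m$ in an infinite set of positive integers:

- an infinite subgroup $M\le G$, and a normal subgroup $N$ of $M$ such that $Q=M/N$ is cyclic of order $\lceil m^{p-1/2}\rceil$;
- a set $A=\{a_1,\dots,a_m\}\subset G$ whose cosets $Ma_i$ are distinct;
- a number $R$, which tends to infinity with $m$;
- a real matrix $C$ and a real function $F$ on $N\backslash G$.

Put $b=m^{1/10}$. We require a constant $K_0$, independent of $m$, for which the conditions below hold. Here $\Omega\subset N\backslash G$ is the set of cosets $Ng$ with $d_X(g,MA)\le K_0$.

**(F1)** The set $MA$ is $K_0$-quasiconvex. For each $r$ and all large $m$, the $r$-neighbourhoods of $MA$ and $gMA$ meet in diameter at most $R/\Lambda$ whenever $g\notin M$.

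**(F2)** Non-trivial elements of $M$ move every point of $X$ by at least $\Lambda R$. Every ball of radius $\Lambda R$ contains at most $b$ elements of $MA$.

**(F3)** The function $F$ is $Q$-invariant, supported in $\Omega$, and bounded by $K_0$. The matrix $C$ is supported in $\Omega\times\Omega$ and is $Q$-invariant in each variable separately. Its entries are bounded by $K_0/|Q|$, and each row and column has at most $K_0|Q|$ non-zero entries.

The *bound* of the family is $\theta=\limsup_m\|\kappa\star{}+C\|_{\ell^p(N\backslash G)}$.

We think of $C$ as a correction to $\kappa$. Its entries are tiny, but it may cancel a large part of the norm on $N\backslash G$. On $G$ itself no correction is needed:
$$\|\kappa\star\|_{\ell^p(G)}\le\theta. \tag{2}$$
Indeed, fix finitely supported $h$ and $f$. For large $m$, passing to $N\backslash G$ preserves their norms and $\langle h,\kappa\star f\rangle$, by (F2), while $\langle h,Cf\rangle\to0$.

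From now on $m$ is large. The letter $K$ denotes constants that may depend on $p$, on $(G,X,\kappa)$ and on the family, but not on $m$.

### 3.2 Cells

Let $Y$ be a strongly quasiconvex neighbourhood of $MA$ of fixed radius. Its stabilizer is $M$, by (F1). After multiplying the metric of $X$ by $2\pi\sinh\varrho/R$, the hypotheses of Theorem 2.1 hold. We obtain $G'$ and $X'$, and an apex $y_0$ with stabilizer $Q\le G'$. We write $d$ for distances in $\dot X$ and $X'$, and keep $d_X$ for the original, unscaled metric.

**Lemma 3.2.** *The map $G\to G'$ is injective on $\{g:d_X(e,g)\le R\}$. The map $N\backslash G\to G'$ is a bijection between the points at distance less than $\varrho+3\ell$ from $y_0$ in $N\backslash\dot X$ and in $X'$.*

*Proof.* Theorem 2.1 also applies with the scaling factor $\varrho/25R$. Its last part then shows that non-trivial elements of $\langle\!\langle N\rangle\!\rangle$ move all points by at least $5R$ in $d_X$. This proves the first claim.

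In the second claim, surjectivity follows from the definition of the quotient metric. Suppose that $x$ and $kx$ are both at distance less than $\varrho+3\ell$ from $y_0$, with $k\in\langle\!\langle N\rangle\!\rangle\setminus N$. Then $y_1=k^{-1}y_0$ differs from $y_0$. Moving from $x$ towards $y_i$, we find $z_i$ with $d(x,z_i)\le20\ell$ and $d(z_i,y_i)<\varrho-17\ell$. Hence $d(z_0,z_1)\ge34\ell$, and $(z_0|z_1)_x\le3\ell$.

This inequality persists in $X'$, by the local isometry. But there $y_0=y_1$, and $(z_i|y_0)_x\ge17\ell$ for both $i$. This contradicts (1). ∎

We may therefore regard $\Omega$ as a subset of $G'$, and extend $F$ and $C$ by zero. For an apex $y=gy_0$, we call $\Omega_y=g\Omega$ the *cell* of $y$, and write $C_y$ for the translate of $C$. The points of $\Omega_y$ are at distance between $\varrho$ and $\varrho+1$ from $y$. An *orbit* of a cell means an orbit of the stabilizer of its apex.

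Two points of $\Omega$ are *close* if their unscaled distance in $N\backslash X$ is at most $R$. This relation is $Q$-invariant, so it can be transported to every cell.

**Lemma 3.3.**

1. *A cell has at most $Km$ orbits, and an element of $G'$ lies in at most $Km$ cells.*
2. *A point of a cell is close to at most $Kb$ points of that cell, and to at most one point of each orbit.*
3. *If $x,x'\in\Omega_y$ and $(x|x')_y\ge3\delta$, then $x$ and $x'$ are close.*
4. *If $x,x'\in\Omega_y\cap\Omega_{y'}$ with $y\neq y'$, then $(x|x')_y>4\delta$.*

*Proof.* Parts 1 and 2 follow from (F2) and the properness of the action. The number of cells through an element is $|\Omega|/|Q|$.

For part 3, take $y=y_0$ and replace $x,x'$ by nearest points of $MA$. The product remains at least $2\delta$, so $(x,2\delta)$ and $(x',2\delta)$ are within $\delta$ in $X'$. Thus $(x,2\delta)$ and $k(x',2\delta)$ are at distance less than $4\delta$ in $\dot X$, for some $k\in\langle\!\langle N\rangle\!\rangle$. Such a $k$ fixes $y_0$, so it lies in $N$. By (C1), $d_X(x,kx')\le R/2$. The original points are therefore within $R/2+2K_0\le R$.

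For part 4, both $(x|y')_y$ and $(x'|y')_y$ are at least $\varrho-1$. Now apply (1). ∎

### 3.3 The new kernel and the test function

The matrix $\sum_yC_y$ is $G'$-invariant and has finitely many non-zero entries in each row. So we can define a finite filter $\kappa'$ on $G'$ by
$$\boxed{\ \kappa'\star{}=\bar\kappa\star{}+\sum_yC_y.\ }$$
By Lemma 3.3,
$$\|\kappa'-\bar\kappa\|_\infty\le Km/|Q|\to0. \tag{3}$$

The *test function* on $G'$ is
$$\boxed{\ \psi(g)=\frac1m\sum_{i=1}^mF(a_ig)\,\mathbf 1[a_ig\text{ is not close to }a_i].\ }$$
For any fixed $g\in G$, it vanishes at the image of $g$ once $m$ is large. Indeed, if $a_ig\in\Omega$ in $G'$, then Lemma 3.2 identifies this point with $Na_ig$, which is close to $a_i$.

Splitting off the close pairs gives
$$\psi=\frac1{m|Q|}[\mathbf 1_{QA},F]-\bar\nu,\qquad \nu(g)=\frac1m\sum_iF(Na_ig)\,\mathbf 1[d_X(e,g)\le R]. \tag{4}$$
Here $\nu$ is a function on $G$. We have used that $g\mapsto Na_ig$ is injective on the ball of radius $R$.

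### 3.4 A first family

Let $G$ be the free group on two generators, let $X$ be its Cayley tree, and let $\kappa=0$. For $m=2^k$, choose a positive word $w$ of length $m$ that contains each positive word of length $k$ exactly once when read cyclically (a de Bruijn word). Let $M=\langle w\rangle$, let $N$ be its subgroup of the required index, and let $A$ be the set of the $m$ proper prefixes of $w$. Put $R=k^2$.

Then $MA$ is the vertex set of the axis of $w$. For $g\notin M$, the axis and its translate by $g$ share fewer than $k$ edges. Conditions (F1) and (F2) follow for large $m$.

Let $F$ be the indicator of $N\backslash MA$, and let $C$ average over each $Q$-orbit in this set. This is a family with bound 1. All terms are non-negative, and distinct points of an orbit are not close. Hence
$$\langle\kappa',\psi\rangle\ge\frac1m\sum_i\sum_{c\in Q\setminus\{e\}}C(a_i,ca_i)=1-\frac1{|Q|}. \tag{5}$$

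## 4 The Inductive Step

**Proposition 4.1.** *Let a family over $(G,X,\kappa)$ have finite bound $\theta$, and let $\varepsilon>0$. For every sufficiently large $m$, there is a family over $(G',X',\kappa')$ with bound at most $\theta+\varepsilon$, whose test functions $\psi'$ satisfy $\|\psi'-\bar\psi\|_*<\varepsilon$.*

The proof occupies this section. The data of the new family carry primes. Its index $m'$ is always large in terms of $m$, and we discard the smaller indices. Constants $K$ depend on neither $m$ nor $m'$, while constants $K'$ may depend on $m$. We write $o(1)$ for quantities that tend to zero with $m$, uniformly over these $m'$.

### 4.1 A random subgroup

**The graph.** We need a finite connected bipartite graph $\Theta$ with $m'$ *point vertices* and $m'/m$ *cell vertices*, whose edges are coloured by $1,\dots,m$. Each point vertex must have one edge of each colour, and each cell vertex must have $m$ edges of each colour. We also require
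$$\operatorname{girth}\Theta\ge\frac{\log m'}{20\log m}. \tag{6}$$

Margulis's argument [20] gives such graphs for infinitely many $m'$. Start with one cell vertex, joined to each of $m$ point vertices by one edge of each colour. Put $\alpha=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$, and assign to the edges the matrices $\alpha^j\alpha^T\alpha^{-j}$, for $1\le j\le m^2$. These freely generate a free group, and they and their inverses have norm at most $m^5$.

Reduction modulo a large prime $P$ defines a cover with fiber $\mathrm{SL}_2(\mathbb F_P)$. This cover has no cycle of length $k$ with $m^{5k}<P-1$. A connected component has $m'\le mP^3$, which gives (6).

**The labels.** Give each edge $e$ a label $c_e\in Q$, and put $s_e=c_ea_i\in\Omega$, where $i$ is the colour of $e$. The labels at a cell vertex are *admissible* if no two of its $m^2$ points $s_e$ are close. By Lemma 3.3(2), uniform labels are admissible with probability at least $1-m^4/|Q|\ge1/2$.

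We choose the labels independently at different cell vertices, uniformly among the admissible choices. An event involving $k$ cell vertices then has at most $2^k$ times its probability under uniform labels.

**The subgroup.** Let $\mathcal T$ be the universal cover of $\Theta$. Assign elements $g(u)\in G'$ to its vertices so that $g(v)=g(w)s_e$ whenever $e$ joins a cell vertex $w$ to a point vertex $v$. This assignment is equivariant for a homomorphism $\pi_1\Theta\to G'$. Let $M'$ be the image of that homomorphism.

Map $v$ to $g(v)o\in X'$, map $w$ to the apex $g(w)y_0$, and map each edge to a radius of the cone. The neighbours of $v$ go to the distinct apexes $g(v)a_i^{-1}y_0$, so their Gromov products at $v$ are zero. At a cell vertex the products are less than $3\delta$, by admissibility and Lemma 3.3(3). Thus (H1) applies to every path of $\mathcal T$.

It follows that the vertices of $\mathcal T$ embed in $X'$, and we identify them with their images. The group $M'\cong\pi_1\Theta$ is free, and the image $S$ of $\mathcal T$ is $O(1)$-quasiconvex. We record two further consequences.

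**(T1)** An apex at distance less than $\varrho$ from a path of $\mathcal T$ is a vertex of that path, because apexes are $2\varrho$ apart. So the cell vertices on the path between two cell vertices are exactly the apexes within $\varrho/2$ of a geodesic joining them. They are determined, in order, by the two endpoints.

**(T2)** Let $y$ be a cell vertex. Say that $x\in\Omega_y$ is *attached* to a neighbour $v$ of $y$ if $(x|v)_y>4\delta$. In that case $x$ is close to $v$, and by (1) there is at most one such $v$. If $x$ lies in the cells of two different cell vertices, these vertices are within $2\varrho+2$ of each other, so they have a common neighbour $v$. By Lemma 3.3(4), $x$ is attached to $v$ in both cells. Hence an element of $G'$ is attached to at most one point vertex in all of $\mathcal T$.

### 4.2 The small cancellation conditions

Let $A'$ consist of the elements $g(v)$, for one lift $v$ of each point vertex of $\Theta$. Then $M'A'$ is the set of point vertices of $\mathcal T$, which is $(\varrho+O(1))$-quasiconvex. Put
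$$n=\Big\lceil\frac{12\log m'}{p\log m}\Big\rceil,\qquad R'=3\varrho\Lambda n .$$
Since $p\ge p_0$, the girth of $\Theta$ exceeds $\Lambda R'$. For the same reason, a ball of radius $2\Lambda R'$ in $\mathcal T$ has at most $m^{4\Lambda R'+2}\le b'$ vertices, where $b'=(m')^{1/10}$.

Distances between vertices in $X'$ are at least their distances in $\mathcal T$. So the stable translation length of a non-trivial element of $M'$ is at least the girth, and it bounds the displacement of every point from below. This proves (F2).

**Lemma 4.2.** *With probability tending to 1 as $m'\to\infty$, the following holds: for $g\notin M'$, no path of $\mathcal T$ shares $n+2$ consecutive cell vertices with a path of $g\mathcal T$.*

*Proof.* A *corner* is an ordered pair of distinct edges at a cell vertex of $\Theta$. Suppose that two such paths exist, and consider one of the $n$ interior shared apexes. It comes from vertices $w,w^*$ of $\mathcal T$ with $g\,g(w^*)=g(w)c$ for some $c\in Q$. Let $(e_1,e_2)$ and $(e_1^*,e_2^*)$ be the corners that the paths use there.

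For $k=1,2$, the point vertices at the ends of $e_k$ and $e_k^*$ lie in the same two cells. By Lemma 3.3, $s_{e_k}$ is close to $c\,s_{e_k^*}$. If the corners were equal, this would force $c=e$, and then $g=g(w)g(w^*)^{-1}\in M'$. So the corners differ.

By Lemma 3.3(2), the two closeness relations force $c_{e_1}c_{e_1^*}^{-1}c_{e_2}^{-1}c_{e_2^*}$ to take a value prescribed by the colours. As the corners differ, some label occurs in this product with exponent $\pm1$ or $\pm2$. Since $Q$ is cyclic, the event has probability at most $2/|Q|$ for uniform labels, and at most $8/|Q|$ for ours.

Both paths embed in $\Theta$, by (6). Each of the $n$ events therefore shares a cell vertex with at most two others, and at least $n/3$ of them are independent. There are at most $(m')^2m^{6(n+1)}$ pairs of paths. The total probability is at most
$$(m')^2m^{6(n+1)}(8/|Q|)^{n/3}\le m^6(m')^2m^{-pn/4}\le m^6/m'.\qquad∎$$

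This event implies (F1). Suppose that two points at distance more than $R'/\Lambda=3\varrho n$ lie within $r$ of both $S$ and $gS$. Except within $r+O(1)$ of its ends, the geodesic between them stays within $O(1)$ of a path in each tree. By (T1), these paths share at least $(3\varrho n-2r)/2\varrho-O(1)$ consecutive cell vertices. For fixed $r$ and large $m'$, this number exceeds $n+2$, so $g\in M'$.

### 4.3 Moving the test function

For a cell vertex $w$ of $\mathcal T$, define a function $f_w$ on $G'$, supported in its cell, by
$$f_w(g(w)x)=-\frac1mF(x)\,\mathbf 1[x\text{ is not close to }s_e\text{ for any edge }e\text{ at }w].$$
By (T2), these functions have disjoint supports. Put $F'=\sum_wf_w$. This function is $M'$-invariant, bounded, and supported within $2\varrho+1$ of $M'A'$, as (F3) requires.

The subgroup $N'$ will be chosen in Section 4.5. The following estimates hold for any choice. By (4),
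$$\psi'-\bar\psi=\frac1{m'|Q'|}[\mathbf 1_{Q'A'},F']-\overline{\nu'+\psi}. \tag{7}$$

**The first term.** The graph $N'\backslash\mathcal T$ has $m'|Q'|/m$ cell vertices, and $\|f_w\|_p^p\le Km^{1-p}|Q|$. Since $\|\mathbf 1_{Q'A'}\|_q=(m'|Q'|)^{1/q}$, the first term of (7) has cost at most
$$K\big(|Q|/m^p\big)^{1/p}\le Km^{-1/(2p)}=o(1). \tag{8}$$

**The second term.** By Lemma 3.2, applied to the new family, its cost is at most $\|\nu'+\psi\|_{\ell^p(G')}$. For a point vertex $v$, put
$$Z_v(x)=\sum_{d_{\mathcal T}(v,w)=1}f_w(g(v)x),\qquad Z_v^+(x)=\sum_{3\le d_{\mathcal T}(v,w)\le2R'}|f_w(g(v)x)|.$$
Let $Z$ and $Z^+$ be their averages over the point vertices of $\Theta$. The cells adjacent to $v$ lie entirely within $R'$ of $v$, and the cells at tree distance more than $2R'$ lie entirely outside that ball. Hence $|\nu'-Z|\le Z^+$.

Consider first $\mathbb EZ$. The edge $e$ of colour $i$ at $v$ contributes to $Z_v(x)$ the value
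$$-\tfrac1mF(a_ix)\,\mathbf 1[a_ix\text{ is not close to }a_i],$$
unless $c_ea_ix$ is close to $s_{e'}$ for another edge $e'$ at the same cell vertex. This exception has probability at most $2m^2/|Q|$. Therefore
$$\|\mathbb EZ+\psi\|_p\le\frac{2m^2}{|Q|}\|F\|_p\le\frac{Km^4}{|Q|}=o(1).$$

Next consider $\mathbb EZ^+$. Fix a path from $v$ that passes through $j+1\ge2$ cell vertices and ends at the last of them, $w$. There are at most $m^{3j+1}$ such paths, and those that contribute embed in $\Theta$. Translate so that $g(v)=e$. The first apex is then fixed by the colour of the first edge.

By (T1), prescribing the last apex prescribes all the intermediate ones. At each of the first $j$ cell vertices, given the preceding labels, at most one outgoing label leads to the prescribed next apex. Indeed, two such labels would give close points of one orbit, by Lemma 3.3. So any given apex is the last one with probability at most $2(2/|Q|)^j$.

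An element lies in at most $Km$ cells, and $|f_w|\le K/m$. The function $\mathbb E|f_w(g(v)\,\cdot)|$ thus has supremum at most $K(2/|Q|)^j$. Its $\ell^1$ norm is at most $K|Q|$, so its $\ell^p$ norm is at most $Km(2/|Q|)^{j/2}$. Summing over the paths,
$$\|\mathbb EZ^+\|_p\le Km^2\sum_{j\ge1}\big(m^3\sqrt{2/|Q|}\big)^j=o(1).$$

Finally we bound the fluctuations. Each $Z_v$ and $Z_v^+$ has $\ell^1$ norm at most $K'b'$. It depends only on labels within distance $2R'$ of $v$, so it is independent of all but $b'$ of the others. Hence
$$\mathbb E\|Z-\mathbb EZ\|_2^2+\mathbb E\|Z^+-\mathbb EZ^+\|_2^2\le K'(b')^3/m',$$
which tends to zero with $m'$. Since $\|\cdot\|_p\le\|\cdot\|_2$, we can fix labels for which the conclusion of Lemma 4.2 holds and $\|\nu'+\psi\|_p=o(1)$. Together with (7) and (8), this gives
$$\|\psi'-\bar\psi\|_*=o(1). \tag{9}$$

### 4.4 A partition of unity

To estimate $\kappa'\star$ on $N'\backslash G'$, we cut $G'$ into regions that look like parts of $G$ or of $N\backslash G$. Fix a finite symmetric generating set $\Sigma$ of $G$ that contains $e$ and the support of $\kappa$.

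Each apex $y$ has a set of *directions*. If $y$ is a vertex of $\mathcal T$, these are its $m^2$ neighbours. Otherwise there is one direction, a chosen nearest point of $S$. A point $x\in\Omega_y$ is *bad* for $y$ if $(x|s)_y>4\delta$ for some direction $s$. By (1) and Lemma 3.3, each direction accounts for at most $Kb$ bad points. For $y\in\mathcal T$, the bad points are exactly the attached points.

**Lemma 4.3.** *There is an $M'$-equivariant system of functions $\xi_\lambda\ge0$ on $G'$, indexed by the elements of $G'$ and the apexes, with $\sum_\lambda\xi_\lambda=1$ and the following properties.*

1. *If $\lambda\in G'$, then $\xi_\lambda$ is supported within $2\ell+1$ of $\lambda$. If $\lambda$ is an apex, it is supported within $\varrho+\ell+1$ of $\lambda$.*
2. *If $x\in\Omega_y$ is not bad for $y$, then $\xi_y(x)=1$.*
3. *Uniformly in $x\in G'$ and $s\in\Sigma$, we have $\sum_\lambda\min(\xi_\lambda(x),\xi_\lambda(xs))\ge1-o(1)$.*

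*Proof.* **Landmarks.** For $x\in G'$, choose a shortest geodesic $\gamma_x$ from $x$ to $S$. By (H2), there is $D=O(1)$, with $D\ge1$, such that $d(\gamma_x(\ell),\gamma_{x'}(\ell))\le D$ whenever $d(x,x')\le1$ and both points are defined. We assign a *landmark* $\lambda(x)$ by the first of the following rules that applies.

(a) If $d(x,S)\le\ell$, then $x$ is within $2\ell$ of a unique point vertex $v$. Put $\lambda(x)=g(v)$.

(b) If $\gamma_x(\ell)$ is within $\varrho-D$ of an apex $y$, put $\lambda(x)=y$.

(c) Otherwise $\gamma_x(\ell)$ is within $D+1$ of some $z\in G'$. Lift $x,z$ to $\tilde x,\tilde z\in G$ at the same distance in $\dot X$. Join the lifts by a geodesic *of $X$*. Choose a point on it at distance $\ell/2$ from $\tilde x$ in $\dot X$, and an element of $G$ nearest to that point in $X$. Let $\lambda(x)$ be its image in $G'$.

We make these choices on representatives of the $M'$-orbits and extend them equivariantly.

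**Counting landmarks.** Choose $L=\lfloor R/K\rfloor$ so that words of length $2L+2$ in $\Sigma$ move $o$ by at most 1 in the scaled metric. We claim that $\lambda$ takes at most $KR$ values on any set $x_0\Sigma^{L+1}$.

Rules (a) and (b) contribute at most one value each, because point vertices are at least $\varrho$ apart and apexes are at least $2\varrho$ apart. Suppose that $x$ and $x'$ in the set both fall under (c). Choose their lifts within distance 1 in the scaled $X$. The points $z,z'$ are within $O(1)$ in $X'$. By Theorem 2.1(3) and (C2), their lifts are within $O(1)$ in the scaled $X$.

So the quadrilateral $\tilde x,\tilde z,\tilde z',\tilde x'$ in $X$ has two sides of scaled length $O(1)$. The point chosen on $[\tilde x',\tilde z']$ is at least $\ell/2-O(1)$ away from these sides. As $\ell$ is large, it must be within $2\delta_X$ of $[\tilde x,\tilde z]$ in the unscaled metric. By (C2), that segment has unscaled length at most $R$. Only $KR$ elements of $G$ lie within a bounded distance of it, which proves the claim.

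**Averaging.** Put $J_k(x)=\lambda(x\Sigma^k)$ and
$$\xi_\lambda(x)=\frac1L\sum_{k=1}^L\frac{\mathbf 1[\lambda\in J_k(x)]}{|J_k(x)|}.$$
Property 1 follows from the rules. For $s\in\Sigma$, both $J_k(x)$ and $J_k(xs)$ lie between $J_{k-1}(x)$ and $J_{k+1}(x)$. Hence
$$1-\sum_\lambda\min(\xi_\lambda(x),\xi_\lambda(xs))\le\frac1L\sum_{k=1}^L\log\frac{|J_{k+1}(x)|}{|J_{k-1}(x)|}\le\frac{2\log(KR)}L=o(1).$$
This is property 3.

**Points that are not bad.** Let $x\in\Omega_y$ not be bad, and let $s'\in S$. There is a direction $s$ with
$$(s|s')_y\ge\min\{d(y,s'),\varrho-O(1)\}.$$
If $y\in\mathcal T$, take the neighbour in the direction of $s'$ and use (H1). Otherwise use (H2) and $d(y,S)\ge\varrho$. Since $(x|s)_y\le4\delta$ and $(x|s')_y\le d(y,s')$, inequality (1) gives $(x|s')_y\le5\delta$.

Now let $d(x,x')\le1$, and take $s'$ to be the endpoint of $\gamma_{x'}$. Then $(y|s')_{x'}\ge\varrho-O(1)>\ell$. So $\gamma_{x'}(\ell)$ is defined and lies within $\varrho+2-\ell+\delta\le\varrho-D$ of $y$. Thus $\lambda(x')=y$ for all such $x'$, which proves property 2. ∎

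### 4.5 Correcting the kernel

Let $Q'$ be cyclic of order $\lceil(m')^{p-1/2}\rceil$. Give the edges of $\Theta$ independent uniform values $t_e\in Q'$. Taking signed sums around loops defines a homomorphism $M'\to Q'$. Since $M'$ has rank at least $m'$, it is surjective with probability at least $1-|Q'|2^{-m'}$. Let $N'$ be its kernel.

Regard each $\xi_\lambda$ as a multiplication operator, and put $C_\lambda=0$ for $\lambda\in G'$. Then $\kappa'\star{}=T_1+T_2+T_3+T_4$, where
$$\begin{aligned}
T_1&=\sum_\lambda\xi_\lambda^{1/q}(\bar\kappa\star{}+C_\lambda)\,\xi_\lambda^{1/p}, &
T_2&=\bar\kappa\star{}-\sum_\lambda\xi_\lambda^{1/q}(\bar\kappa\star)\,\xi_\lambda^{1/p},\\
T_3&=\sum_yC_y(1-\xi_y^{1/p}), &
T_4&=\sum_y(1-\xi_y^{1/q})\,C_y\,\xi_y^{1/p}.
\end{aligned}$$
All four matrices are $M'$-invariant. We estimate them on $\ell^p(N'\backslash G')$. Note that $M'$ acts freely on the landmarks, because it is torsion free and their stabilizers are finite.

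**The main term.** By Theorem 2.1(3) and Lemma 3.2, the 1-neighbourhood of the support of $\xi_\lambda$ can be identified with a subset of $G$ or of $N\backslash G$. The identification respects right multiplication by $\Sigma$. So the compression of $\bar\kappa\star{}+C_\lambda$ to the support is a compression of $\kappa\star$ on $G$, or of $\kappa\star{}+C$ on $N\backslash G$. By (2) and the definition of $\theta$, its norm is at most $\theta+o(1)$.

Lift $h$ and $f$ from $N'\backslash G'$ to $G'$, and sum over representatives $\lambda$ of the $N'$-orbits. Hölder's inequality and $\sum_\lambda\xi_\lambda=1$ give
$$|\langle h,T_1f\rangle|\le(\theta+o(1))\sum_\lambda\|\xi_\lambda^{1/q}h\|_q\|\xi_\lambda^{1/p}f\|_p\le(\theta+o(1))\|h\|_q\|f\|_p .$$

**Two small terms.** By Lemma 4.3(3), the entries of $T_2$ are those of $\bar\kappa\star$ multiplied by factors of size $o(1)$. Hence $\|T_2\|\le o(1)\|\kappa\|_1=o(1)$.

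A cell has at most $Km^2b$ bad points. By Lemma 4.3(2), the row sums of $T_3$ are at most $Km^3b/|Q|$, and its column sums are at most $Km$. The Schur test gives $\|T_3\|=o(1)$.

**Factoring the last term.** The entry $C_y(x,x')$ depends on $x'$ only through its orbit $O\subset\Omega_y$. So $T_4=WV$ factors through functions on the pairs $(y,O)$, with
$$(Vf)(y,O)=|Q|^{-1/q}\sum_{x\in O}\xi_y(x)^{1/p}f(x),\qquad W(x;y,O)=|Q|^{1/q}\big(1-\xi_y(x)^{1/q}\big)C_y(x,O).$$
By Hölder's inequality and $\sum_y\xi_y\le1$, the map $V$ is a contraction. The entries of $W$ are at most $K|Q|^{-1/p}$, and vanish unless $x$ is bad for $y$. Write $W=W_0+W_1$, where $W_1$ consists of the columns with $y\in\mathcal T$.

The matrix $W_0$ has at most $Km$ non-zero entries in each row, and at most $Kb$ in each column. Hence
$$\|W_0\|^p\le Km^{p-1}b/|Q|\le Km^{-2/5}=o(1).$$

**The cells on the tree.** The norm of $W_1$ can be large, and this is the part that we correct. By (T2), each non-zero row $x$ of $W_1$ is attached to a unique point vertex $v$, and its entries belong to edges $(v,y)$ of $\mathcal T$. We have the following counts of non-zero entries.

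- Each edge accounts for at most $Kb$ of them.
- Each row has at most $Km$ of them.
- Each column has at most $Kmb$ of them.

For the last count, note that a column involves at most $K$ orbits of rows. For one such orbit, at most $Kb$ of the orbits $Qa_i$ contain a point close to one of its points. Each $Qa_i$ contains $m$ of the points $s_e$, and each $s_e$ is close to at most one point of the given orbit.

The matrix $W_1$ commutes with $Q'$, so on $\ell^2$ it splits according to the characters $\chi$ of $Q'$. Choose a lift of each vertex of $\Theta$, and use the rows and columns assigned to these lifts as orbit representatives. Up to diagonal unitary matrices, the blocks are then $\sum_e\chi(t_e)W_e$, where the matrices $W_e$ do not depend on the values $t_e$.

Let $P$ denote averaging over $Q'$. We apply Lemma 2.2 with $n=m'$, $s=Kb$ and $d=Kmb$. It allows us to fix the $t_e$ so that $M'\to Q'$ is surjective and
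$$\|W_1(1-P)\|_{2\to2}\le K|Q|^{-1/p}\,b\sqrt m\,\log^2m .$$
The row count gives $\|W_1(1-P)\|_{\infty\to\infty}\le K|Q|^{-1/p}m$. By Riesz–Thorin interpolation,
$$\|W_1(1-P)\|_{p\to p}^p\le\frac{Kb^2m^{p-1}\log^4m}{|Q|}\le Km^{-3/10}\log^4m=o(1).$$

We can now define the new correction:
$$\boxed{\ C'=-W_1VP.\ }$$
Since $V$ commutes with $P$,
$$\kappa'\star{}+C'=T_1+T_2+T_3+W_0V+W_1(1-P)V,$$
and this operator has norm at most $\theta+o(1)$.

It remains to check (F3). In terms of the matrix $W_1V$ on $G'$,
$$C'(N'x,N'x')=-\frac1{|Q'|}\sum_{\mu\in M'}(W_1V)(x,\mu x').$$
The matrix $W_1V$ is supported within $2\varrho+1$ of $M'A'$. Its entries, and the number of non-zero entries in each of its rows and columns, are at most $K'$. So (F3) holds with a constant independent of $m'$. Together with (9), this proves Proposition 4.1. ∎

## 5 Passing to the Limit

We now prove Theorem 1.1. Transposition is a weak\* homeomorphism from $CV_p(G)$ onto $CV_q(G)$ that preserves finite filters. For part 1 we may therefore assume $p\ge p_0$.

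Put $\varepsilon_n=2^{-n-3}$. Choose a large member of the family in Section 3.4, and call its quotient, kernel and test function $G_1$, $\kappa_1$ and $\varphi_1$. By (5), we may assume $\langle\kappa_1,\varphi_1\rangle\ge7/8$. Proposition 4.1, with $\varepsilon=\varepsilon_1$, gives a family over $G_1$.

Suppose that we have $G_n,\kappa_n,\varphi_n$ and a family over $G_n$. Let $B_n\subset G_n$ be a word ball, of larger radius than $B_{n-1}$, that contains the supports of all functions chosen so far. Choose a member of the family, giving $G_{n+1},\kappa_{n+1},\varphi_{n+1}$, so large that:

1. $B_n$ injects into $G_{n+1}$, and $\varphi_{n+1}$ vanishes on its image;
2. $\|\kappa_{n+1}-\bar\kappa_n\|_\infty\le\varepsilon_n/\|\varphi_1\|_1$;
3. Proposition 4.1 applies to it with $\varepsilon=\varepsilon_{n+1}$.

The first two conditions can be met by Lemma 3.2 and Section 3.3. We also fix a decomposition of $\varphi_{n+1}-\bar\varphi_n$ as a finite sum $\sum_j[h_j,f_j]$ of cost less than $\varepsilon_n$. All the families have bound at most 2, so $\|\kappa_n\star\|\le2$ on $\ell^p(G_n)$, by (2).

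Let $G$ be the direct limit of the $G_n$. It has two generators and is the increasing union of the balls $B_n$, each of which injects into it. We regard all chosen functions as functions on $G$.

By condition 2, the kernels $\kappa_n$ converge uniformly to a kernel $\kappa$ with $\langle\kappa,\varphi_1\rangle\ge3/4$. For finitely supported $h,f$ and large $n$, the number $\langle h,\kappa_n\star f\rangle$ is the same in $G$ and in $G_n$. Hence $T_0=\kappa\star$ is an intertwiner of $\ell^p(G)$ with norm at most 2.

List the pairs $(h_j,f_j)$ from all stages. Their total cost is at most $1/8$, so
$$\mathcal L(T)=\langle\delta_e,T\varphi_1\rangle+\sum_j\langle h_j,Tf_j\rangle$$
is a weak\* continuous functional. It satisfies
$$\mathcal L(T_0)\ge\tfrac34-2\cdot\tfrac18=\tfrac12 .$$
For a finite filter $\beta$, the series telescopes:
$$\mathcal L(\beta\star)=\lim_n\langle\beta,\varphi_n\rangle=0,$$
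because $\varphi_{n+1}$ vanishes on $B_n$. Thus $T_0\notin PM_p(G)$, which proves part 1.

Part 2 follows from part 1, for either range of $p$. The space $CV_p(G)$ is weak\* closed, so it is the dual of a quotient of $\ell^q\hat\otimes\ell^p$. By part 1, this quotient contains an element of norm 1 that annihilates all finite filters. Some $T\in CV_p(G)$ of norm 1 takes the value 1 on it.

Represent this element as $\sum_j\omega_j\,h_j\otimes f_j$, with finitely supported unit vectors $h_j,f_j$ and weights $\omega_j\ge0$ of total mass $\omega\le1+\varepsilon$. For every finite filter $\beta$,
$$1=\sum_j\omega_j\langle h_j,Tf_j-\beta\star f_j\rangle\le\sum_j\omega_j\|Tf_j-\beta\star f_j\|_p .$$
Choosing the input $f_j$ with probability $\omega_j/\omega$ gives mean error at least $1/(1+\varepsilon)\ge1-\varepsilon$. ∎

## 6 Example: a Network with Two ReLU Channels

The obstruction applies to linear networks of any depth and width, since sums and compositions of finite filters are finite filters. It does not apply to non-linear networks. For $\tau>0$, consider the soft threshold
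$$\sigma_\tau(t)=\operatorname{ReLU}(t-\tau)-\operatorname{ReLU}(-t-\tau).$$

**Proposition 6.1.** *Let $G$ be a countable group, let $1<p<\infty$, and let $T$ be a bounded intertwiner of real $\ell^p(G)$. For every Borel probability distribution on unit vectors $f$ and every $\varepsilon>0$, there are $\tau>0$ and a finite filter $\beta$ with*
$$\mathbb E\,\|Tf-\beta\star\sigma_\tau(f)\|_p<\varepsilon .$$

*Proof.* The kernel $\kappa$ of $T$ lies in $\ell^p$, because $\kappa(x^{-1})=(T\delta_e)(x)$. For a unit vector $f$ we have $\|\sigma_\tau(f)\|_1\le\tau^{1-p}$. Hence
$$\|Tf-\beta\star\sigma_\tau(f)\|_p\le\|T\|\,\|f-\sigma_\tau(f)\|_p+\tau^{1-p}\|\kappa-\beta\|_p .$$
By dominated convergence, the first term has small mean when $\tau$ is small. Now let $\beta$ be a sufficiently large truncation of $\kappa$. ∎

On the groups of Theorem 1.1, a network with finite filters can therefore need a non-linearity in order to approximate a linear map.

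## 7 Conclusion

On a discrete group, every bounded intertwiner of the regular representation has a kernel. We have shown that this does not make finite filters a complete parameterization. For $p$ sufficiently large or sufficiently close to 1, there is a two-generator group with convoluters that are not pseudomeasures.

The restriction on $p$ comes mainly from the small cancellation condition, which requires the number of available labels to be a high power of the degrees of the labelled graph. Our argument does not decide whether counterexamples exist for every $p\ne2$, or whether they occur in classical groups such as $\mathrm{SL}_3(\mathbb Z)$.
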